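# Quenched Error Bounds and Robustness for the Kushner–Stratonovich Equation with Non Smooth Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous time non linear filter, with observation noise independent of the signal, along one fixed observation path. The quenched error bound of Crişan, Del Moral and Lyons for the genetic type particle scheme contains the exponential of the total variation of the sampled data. With $M$ time steps this factor grows like $e^{c\sqrt M}$. We replace total variation by a quadratic variation norm, which does not depend on $M$ and is almost surely finite.

The result holds for every bounded measurable sensor in two cases. In the first, the signal is a uniformly elliptic diffusion with bounded drift and bounded Lipschitz diffusion coefficient. In the second, it is a reversible or sectorial Markov process whose initial law has a bounded density with respect to equilibrium, and the constants do not depend on the state space. For bounded Lipschitz sensors the result also holds for degenerate diffusions with bounded Lipschitz coefficients.

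In these settings we obtain a robust version of the filter, and a sampling error of order $\sqrt{M/N}$ for $N$ particles along every path of finite norm. Examples show that the exponential factor is real for general signals, and that no Hölder norm of exponent below $1/2$ can replace ours.

**Keywords:** Non linear filtering, robust filter, quenched error bounds, interacting particle systems, quadratic variation.

**Code A.M.S.:** 60G35, 93E11, 65C35, 60L20.

## 1 Introduction

### 1.1 Background and Motivations

A filter is run on a single observation record, often with a model that has been fitted to that record. The purpose of this work is to control the filter and its particle approximation for a given record, uniformly in the time mesh and over large classes of models.

Crişan, Del Moral and Lyons [6] combined Picard's time discretization [22] with a genetic type particle system. For $M$ steps, $N$ particles and a sensor $h$, their Theorem 3.2 states that

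$$E_Y|\pi^{M,N}_{t_n}f-\pi^M_{t_n}f|\le 2\sqrt2\,\|f\|\sqrt{\frac MN}\,\exp\Big(\frac{\|h\|^2}2+2\|h\|\sum_{k=1}^M|Y_{t_k}-Y_{t_{k-1}}|\Big).\tag{1}$$

The model enters only through $\|h\|$, but the exponent is of order $\sqrt M$. To reach the rate $M^{-1/2}+\sqrt{M/N}$ they had to average over the observations.

We first recall what is known for a fixed path $y$. The difficulty is to define and estimate $E\exp\int h(X_s)\,dy_s$. Clark [4] and Davis [10] integrate by parts, which requires $h(X)$ to be a semimartingale; see also Clark and Crisan [5]. For elliptic signals, variational methods such as those of Pardoux [21] treat the resulting equation when $h$ has a bounded gradient. Del Moral and Miclo [11] constructed particle systems for this pathwise filter, and Crisan, Lobbe and Ortiz-Latorre [8] obtained robust discretizations of high order. The rough path approaches [7, 13] allow correlated noise and assume a differentiable sensor. Frequent selection is discussed by Künsch [15] and, for bounded potentials, by Chopin, Singh, Soto and Vihola [3].

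For a smooth sensor, integration by parts removes the dependence on $M$ from the exponent in (1). The new constant involves the generator of the signal applied to $h$. This excludes threshold, quantized and bearing sensors, as well as the Lipschitz sensors of [6]. For one fixed model, almost sure estimates can also be derived from moment bounds. Their exceptional set depends on the model, and they say nothing about a specified path.

We show that for elliptic or reversible signals the sensor needs no regularity, and that the relevant feature of the data is its quadratic variation. The main step is an exponential inequality for $\int h(X)\,dy$ with $y$ deterministic. Unlike Hoeffding inequalities for Markov chains [12], it uses no spectral gap. To our knowledge neither this inequality nor the resulting robustness theorem for measurable sensors was known.

The paper is organized as follows. Section 2 proves the exponential inequality and constructs the robust filter. Section 3 treats the particle system, the order of convergence and the counterexamples.

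### 1.2 Description of the Model and Statement of the Results

The signal $X$ is a measurable, time homogeneous Markov process on a standard Borel space, with semigroup $P_t$ and initial law $\nu$. The observation is

$$dY_t=h(X_t)\,dt+dV_t,\qquad Y_0=0,\qquad t\in[0,1].$$

Here $h$ is bounded and measurable with values in $\mathbb R^q$, and $V$ is a Brownian motion independent of $X$. We write $\|f\|$ for the supremum norm, $k(f)$ for the Lipschitz constant and $\|\cdot\|_r$ for $L^r$ norms.

Fix $\kappa\ge1$. We assume one of the following three conditions.

**(S)** The semigroup has an invariant probability $m$ and is strongly continuous on $L^2(m)$, and $\nu\le\kappa m$. Its generator $L$ satisfies the sector condition
$$|\langle Lu,v\rangle|\le\kappa\,\langle -Lu,u\rangle^{1/2}\langle -Lv,v\rangle^{1/2},\qquad u,v\in D(L),$$
and so does the adjoint of $L$. Every reversible semigroup satisfies the sector condition with constant $1$.

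**(E)** The signal solves $dX=a(X)dt+b(X)dW$ in $\mathbb R^p$, with $a$ measurable, $\|a\|,\|b\|,k(b)\le\kappa$ and $\Sigma:=bb^\star\ge\kappa^{-1}I$. The law $\nu$ is arbitrary.

**(L)** The signal solves the same equation with $\|a\|,\|b\|,k(a),k(b)\le\kappa$, and $h$ is Lipschitz. The matrix $\Sigma$ may be degenerate and $\nu$ is arbitrary. This contains the setting of [6].

Put $H=\|h\|$ under (S) or (E), and $H=\|h\|+k(h)$ under (L).

**The observation paths.** Fix $\gamma\in(1/3,1/2)$. For a continuous path with $y_0=0$, define

$$[y]=\sup_{0\le s<t\le1}\ \sup_{n\ge1}\ \frac1{(t-s)^{\gamma}}\Big(\sum_{i=1}^n|y_{s_i}-y_{s_{i-1}}|^2\Big)^{1/2},\qquad s_i=s+\frac in(t-s).\tag{2}$$

Let $\mathcal B=\{y:[y]<\infty\}$. This space contains the $C^1$ paths, and it has Wiener measure one by Lemma 2.1. The law of $Y$ is equivalent to Wiener measure, so $Y\in\mathcal B$ almost surely.

Constants $C$ depend only on $\gamma,\kappa,q$ and, under (E) or (L), on the dimensions of $X$ and $W$. The symbol $C(y)$ denotes a quantity of the form

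$$C(y)=\exp\Big(C\big(1+H^2+(H[y])^{1/\gamma}\big)\Big).$$

Both may change from line to line.

**The discrete time model.** Let $t_k=k/M$ and $\eta_k=y_{t_{k+1}}-y_{t_k}$. Let $K$ be the exact transition $P_{1/M}$ or, under (E) or (L), the Euler kernel $\mathcal N(x+a(x)/M,\Sigma(x)/M)$. Let $(X^M_k)$ be the Markov chain with kernel $K$ and initial law $\nu$. Set

$$g_k(x)=\exp\Big(h(x)^\star\eta_k-\frac{|h(x)|^2}{2M}\Big),\qquad \pi^M_{t_n}[y]f=\frac{E\big(f(X^M_n)\prod_{k<n}g_k(X^M_k)\big)}{E\big(\prod_{k<n}g_k(X^M_k)\big)}.$$

A *block* is a set $I$ of consecutive indices in $\{0,\dots,M-1\}$. Its duration is $|I|=\#I/M$, and we put

$$\eta(I)=\sum_{k\in I}\eta_k,\qquad S_I=\sum_{k\in I}h(X^M_k)^\star\eta_k .$$

**Theorem 1.1** *Assume (S), (E) or (L). For every $y\in\mathcal B$, every $M$, every block $I$ and every $\lambda>0$,*

$$E\exp(\lambda|S_I|)\le C\exp\big(C(\lambda H[y])^{1/\gamma}|I|\big).\tag{3}$$

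For example, the likelihood of a given $y\in\mathcal B$ is bounded over all stationary reversible signals and all sensors with $\|h\|\le1$. The bound depends neither on the number of hidden states, nor on the jump rates, nor on $M$.

**Theorem 1.2** *Assume (S), (E) or (L). There are probability measures $\pi_t[y]$, for $t\in[0,1]$ and $y\in\mathcal B$, with the following properties.*

1. *$\pi_t[Y]$ is a version of the conditional law of $X_t$ given $(Y_s)_{s\le t}$. For $y\in C^1$, $\pi_t[y]$ is given by the Kallianpur–Striebel formula with $\dot y_s\,ds$ in place of $dY_s$.*
2. *$\|\pi_t[y]-\pi_t[y']\|_{tv}\le C(y)C(y')\,[y-y']$.*
3. *On each ball $\{[y]\le R\}$, the map $y\mapsto\pi_t[y]$ is uniformly continuous from the supremum norm to total variation.*

**The particle system.** We use the system of [6]. It starts from $N$ independent points with law $\nu$. Given the empirical measure $\pi^{M,N}_{t_k}$ of the current generation, the next one consists of $N$ independent points with law

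$$f\mapsto \pi^{M,N}_{t_k}(g_kKf)\big/\pi^{M,N}_{t_k}(g_k).$$

We write $E_y$ for the expectation over the particles when the path $y$ is fixed. The discretization error is

$$e_M(y,f)=\max_{n\le M}\big|\pi^M_{t_n}[y]f-\pi_{t_n}[y]f\big|.$$

**Theorem 1.3** *Assume (S), (E) or (L). For every $y\in\mathcal B$, all $M,N\ge1$ and every bounded measurable $f$,*

$$\max_{n\le M}E_y\big|\pi^{M,N}_{t_n}f-\pi^M_{t_n}[y]f\big|\le C(y)\|f\|\sqrt{\frac MN}.\tag{4}$$

*Moreover:*

*(a) With exact transitions, $e_M(y,f)\to0$ uniformly over $\|f\|\le1$ and $[y]\le R$, for each $R$.*

*(b) Assume (L) and let $f$ be Lipschitz. Then $e_M(y,f)\le C(y)(\|f\|+k(f))\,M^{-\gamma}\log(2M)$ for exact transitions, and also for the Euler kernel when (E) holds as well. For the Euler kernel without ellipticity, the bound holds with the rate $M^{-1/10}$.*

*(c) Assume (S) or (E) and use exact transitions. For Wiener almost every $y$ there is $C'(y)<\infty$ such that $e_M(y,f)\le C'(y)\|f\|M^{-\gamma}$ for all $M$ and $f$. The null set and $C'(y)$ depend on the model only through $\kappa$, $q$, an upper bound for $\|h\|$ and, under (E), the dimensions.*

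With $M=\lceil\sqrt N\,\rceil$, part (c) gives a total error of order $N^{-\gamma/2}$ for any $\gamma<1/2$. This is almost the mean rate $N^{-1/4}$ of [6]. Here it is quenched, and it holds simultaneously for all the models of the class, with measurable sensors and test functions.

The last theorem describes the limits of these results.

**Theorem 1.4** *Let $q=1$.*

*(a) Fix $y$ and $M$. Put $\mathsf v=\sum_k|\eta_k|$ and suppose that $\max_k|\eta_k|\le\mathsf v/4$. There are a degenerate diffusion with constant coefficients, a sensor with $\|h\|\le1$ depending on $y$ and $M$, and a function $0\le f\le1$, such that*
$$E_y|\pi_1^{M,N}f-\pi^M_1[y]f|\ge\tfrac16\qquad\text{whenever}\quad16(M+1)\le N\le\tfrac18e^{\mathsf v/4}.$$

*(b) Let $y$ be continuous and $I=\{0,\dots,M-1\}$. Suppose that $Ee^{S_I}$ is bounded uniformly over $M$ and over all symmetric stationary Markov signals on $\{-1,1\}$, with $h(x)=x$. Then*
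$$\sup_{0<\sigma<1}\frac1\sigma\int_0^{1-\sigma}|y_{u+\sigma}-y_u|^2\,du<\infty .$$

*(c) There are a stationary reversible signal on a compact space, and continuous functions $h$ and $f$, such that for no $\alpha<1/2$ does $E(f(X_1)\mid Y)$ have a version continuous in the $\alpha$-Hölder norm.*

For Brownian paths $\mathsf v\sim\sqrt{2M/\pi}$. By (a), the exponential growth in (1) therefore cannot be removed without a further assumption on the model. By (b), an averaged form of the quadratic variation bound is necessary in Theorem 1.1.

## 2 The Filter along a Fixed Observation Path

### 2.1 Quadratic Variation and Covariances

By (2) and the Cauchy–Schwarz inequality,

$$|\eta(I)|\le[y]|I|^\gamma,\qquad\sum_{k\in I}|\eta_k|\le\sqrt M\,[y]|I|^\gamma.\tag{5}$$

For a finite signed measure $\mu$ on $[0,1]$ and $\sigma>0$, put

$$Q_\sigma(\mu)=\frac1\sigma\int_{\mathbb R}\mu((u,u+\sigma])^2\,du=\iint\Big(1-\frac{|t-s|}\sigma\Big)_+\mu(ds)\mu(dt).$$

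Note that $Q_\sigma(\mu)\to\mu([0,1])^2$ as $\sigma\to\infty$. The first part of the next lemma is a form of the known Besov regularity of Brownian motion [23].

**Lemma 2.1** *(i) The space $\mathcal B$ has Wiener measure one.*

*(ii) Let $q=1$ and $\mu_I=\sum_{k\in I}\eta_k\delta_{t_k}$. Then $Q_\sigma(\mu_I)\le3[y]^2|I|^{2\gamma}$ for all $\sigma>0$.*

**Proof:**
(i) Let $\varrho=(1/2-\gamma)^{-1}$, and let $o_k$ be the oscillation of a Brownian path on $[t_k,t_{k+1}]$. By scaling, $M^{\gamma\varrho}\sum_ko_k^\varrho$ is an average of $M$ independent variables with a fixed law having all moments. A fourth moment estimate and the Borel–Cantelli lemma show that the supremum $\Theta$ of these averages over $M$ is almost surely finite.

Now take $n$ adjacent intervals of length $\sigma$, with increments $\Delta_i$, and let $M=\lfloor1/\sigma\rfloor$. Each interval is covered by two cells of the mesh, and each cell overlaps at most three intervals. Hence $\sum|\Delta_i|^\varrho\le C\Theta\sigma^{\gamma\varrho}$. Hölder's inequality gives $(\sum|\Delta_i|^2)^{1/2}\le C\Theta^{1/\varrho}(n\sigma)^\gamma$.

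(ii) First let $\sigma$ be a multiple of $1/M$. Then $Q_\sigma(\mu_I)$ is the average over $u\in[0,\sigma)$ of
$$\sum_i\mu_I\big((u+i\sigma,u+(i+1)\sigma]\big)^2.$$
These windows cut $I$ into adjacent blocks of duration $\sigma$ and at most two shorter blocks. By (2), the full blocks together contribute at most $[y]^2|I|^{2\gamma}$, and so does each shorter block.

The function $\sigma\mapsto\sigma Q_\sigma(\mu_I)$ vanishes at $0$ and is affine between consecutive multiples of $1/M$. The bound therefore holds for all $\sigma$. ■

The next lemma writes every correlation function as a mixture of triangular kernels, with a universal bound on the total weight. It rests on a Littlewood–Paley estimate of the kind studied by Stein [24].

**Lemma 2.2** *Assume (S). Then $\|LP_t\|\le\kappa/t$ on $L^2(m)$. For $u,v\in L^2(m)$, the function $c(t)=\langle P_tu,v\rangle$ satisfies*

$$\int_0^\infty\sigma|c''(\sigma)|\,d\sigma\le2\kappa^2\|u\|_2\|v\|_2,\tag{6}$$

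$$\iint c(|t-s|)\,\mu(ds)\mu(dt)=c(\infty)\mu([0,1])^2+\int_0^\infty\sigma c''(\sigma)Q_\sigma(\mu)\,d\sigma.\tag{7}$$

*In particular, for $q=1$,*

$$\Big\|\iint P_{|t-s|}\,\mu_I(ds)\mu_I(dt)\Big\|_{L^2(m)\to L^2(m)}\le C[y]^2|I|^{2\gamma}.\tag{8}$$

**Proof:**
Write $\mathcal E(u)=\langle-Lu,u\rangle$. Take $u\in D(L^2)$, and put $w_t=P_tu$ and $F(s)=\int_0^st\|Lw_t\|_2^2\,dt$. Differentiating $\|w_t\|_2^2$ and $t^2\|Lw_t\|_2^2$ gives

$$\int_0^s\mathcal E(w_t)\,dt\le\frac{\|u\|_2^2}2,\qquad\int_0^st^2\mathcal E(Lw_t)\,dt+\frac{s^2}2\|Lw_s\|_2^2=F(s).$$

The sector condition gives $\|Lw_t\|_2^2\le\kappa\,\mathcal E(w_t)^{1/2}\mathcal E(Lw_t)^{1/2}$. By Cauchy–Schwarz, $F(s)\le\kappa(\|u\|_2^2/2)^{1/2}F(s)^{1/2}$. Thus

$$F(s)\le\kappa^2\|u\|_2^2/2\qquad\text{and}\qquad s\|Lw_s\|_2\le\kappa\|u\|_2 .$$

These bounds extend to all $u$ by density, and they also hold for the adjoint. Since $c''(2t)=\langle LP_tu,L^*P_t^*v\rangle$, they imply (6).

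Because $c'(t)\to0$ as $t\to\infty$, we have $c(t)=c(\infty)+\int_0^\infty(\sigma-t)_+c''(\sigma)\,d\sigma$. This gives (7). Finally, (8) follows from (6), (7) and Lemma 2.1. ■

### 2.2 Proof of the Exponential Inequality

By Hölder's inequality over the coordinates of $y$, it suffices to prove Theorem 1.1 for $q=1$.

#### 2.2.1 Sectorial signals

We work with operators on $L^2(m)$. Put $T=P_{1/M}$ and regard $h$ as a multiplication operator. After relabelling, let $I=\{0,\dots,n-1\}$, and define

$$G_I=e^{\eta_0h}T\,e^{\eta_1h}T\cdots e^{\eta_{n-1}h}T.$$

Since $\nu P_t\le\kappa m$ for all $t$, we have $Ee^{S_I}\le\kappa\|G_I\|$. The terms of degree $0,1,2$ in $h$ of this product are

$$G_I^0=T^n,\qquad G^1_I=\sum_k\eta_kT^khT^{n-k},\qquad G^2_I={\sum_{j\le k}}'\eta_j\eta_kT^jhT^{k-j}hT^{n-k}.$$

The prime means that the terms with $j=k$ carry the weight $1/2$.

We first bound these terms. We then control the remainder by the dyadic argument of rough path theory (Lyons [19], Davie [9]; see Gubinelli and Tindel [14] for its use with semigroups).

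*Step 1. There is $C_1\ge1$ such that $\|G_I^1\|\le\varepsilon_I$ and $\|G_I^2\|\le\varepsilon_I^2$, where $\varepsilon_I=C_1\|h\|[y]|I|^\gamma$.*

Define $A_u=T^u-T^{u+1}$ for $u<n-1$, $A_{n-1}=T^{n-1}$ and $B_v=TA_{n-1-v}$. Then

$$T^j=\sum_{u\ge j}A_u,\qquad T^{n-k}=\sum_{v\le k}B_v .$$

Let $\alpha_u=(u+1)/M$ and $\beta_v=(n-v)/M$. Lemma 2.2 gives $\|A_u\|\le C/(u+1)$ for $u<n-1$. Hence, for each $\theta>0$,

$$\sum_u\|A_u\|\alpha_u^\theta+\sum_v\|B_v\|\beta_v^\theta\le C_\theta|I|^\theta.\tag{9}$$

Now $G^1_I=\sum_{v\le u}\eta(\{v,\dots,u\})\,A_uhB_v$, and $|\eta(\{v,\dots,u\})|\le[y](\alpha_u\beta_v)^{\gamma/2}$. With (9) this proves the first bound. The same summation by parts gives, for any block $J$,

$$\Big\|\sum_{k\in J}\eta_kT^{k-\min J}\Big\|+\Big\|\sum_{k\in J}\eta_kT^{\max J-k}\Big\|\le C[y]|J|^\gamma.\tag{10}$$

For the second bound, write

$$G^2_I=\sum_{u,v}A_uh\,\Phi_{u,v}\,hB_v,\qquad\Phi_{u,v}={\sum_{j\le k,\ j\le u,\ k\ge v}}'\eta_j\eta_kT^{k-j}.$$

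If $u<v$, the indices $(j,k)$ fill the rectangle $[0,u]\times[v,n)$. If $v\le u$, they fill the triangle $v\le j\le k\le u$ and the two rectangles $[0,v)\times[v,n)$ and $[v,u]\times(u,n)$.

Each of these rectangles is of the form $J\times J'$, with $J$ preceding $J'$, $|J|\le\alpha_u$ and $|J'|\le\beta_v$. The sum over it is the product of a power of $T$ and two sums of the form (10). The sum over the triangle is bounded by (8), and its block has duration at most $\min(\alpha_u,\beta_v)$. Therefore

$$\|\Phi_{u,v}\|\le C[y]^2(\alpha_u\beta_v)^\gamma,$$

and (9) gives the second bound.

*Step 2. There is $\varepsilon_0>0$ such that $\|G_I\|\le C$ whenever $\varepsilon_I\le\varepsilon_0$.*

Since $3\gamma>1$, we can choose $c_0\ge1$ and $\varepsilon_0\le1$ with

$$c_0\varepsilon_0^2\le1,\qquad 2(1+3\varepsilon_0)+3/c_0\le2^{3\gamma}.$$

Let $R_I=G_I-G_I^0-G_I^1-G_I^2$. We claim that $\|R_I\|\le c_0\varepsilon_I^3$ when $\#I$ is a power of two and $\varepsilon_I\le\varepsilon_0$. This implies $\|G_I\|\le1+3\varepsilon_I$.

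For $\#I=1$ the claim is Taylor's formula. Otherwise split $I$ into halves $J,J'$ and put $\varepsilon=\varepsilon_J=2^{-\gamma}\varepsilon_I$. From $G_I=G_JG_{J'}$ we get

$$R_I=R_JG_{J'}+(G_J-R_J)R_{J'}+G^1_JG^2_{J'}+G^2_JG^1_{J'}+G^2_JG^2_{J'}.$$

By induction, $\|R_I\|\le(2c_0(1+3\varepsilon)+3)\varepsilon^3\le c_0\varepsilon_I^3$, which proves the claim.

A general block with $\varepsilon_I\le\varepsilon_0$ is a union of blocks whose sizes are distinct powers of two. Their factors $1+3\varepsilon$ have a bounded product.

*Step 3. Conclusion.*

Put $R=C_1\|h\|[y]/\varepsilon_0$. If $\lambda RM^{-\gamma}\le1$, cut $I$ into at most $1+2(\lambda R)^{1/\gamma}|I|$ blocks $J$ with $\lambda R|J|^\gamma\le1$. Applying Step 2 to $\pm\lambda h$ on each block and multiplying the norms gives (3).

If $\lambda RM^{-\gamma}>1$, then $\lambda|S_I|\le\lambda RM^{1-\gamma}|I|\le(\lambda R)^{1/\gamma}|I|$, and (3) is immediate. This proves Theorem 1.1 under (S). ■

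#### 2.2.2 Diffusion signals

For diffusions our estimates are uniform in the starting point, so a first moment bound is enough. This is the John–Nirenberg principle; see Lê [17] for its quantitative form. In the next lemma, $E_x$ means that the chain starts from $x$ at the first index of the block.

**Lemma 2.3** *Suppose that $E_x|S_I|\le R|I|^\gamma$ for all $x$ and all blocks $I$. Then $E_xe^{\lambda|S_I|}\le C\exp(C(\lambda R)^{1/\gamma}|I|)$ for all $x$, $I$ and $\lambda>0$.*

**Proof:**
Let $d=R|I|^\gamma$. The hypothesis for one-point blocks shows that each term of $S_I$ is at most $d$ in absolute value.

Consider the first index at which a partial sum exceeds $12d$ in absolute value. The sum of the remaining terms is at most $2d$ in absolute value with conditional probability at least $1/2$. Such an index therefore exists with probability at most $2P_x(|S_I|>10d)\le1/5$.

Restarting after each such index gives $P_x(|S_I|>13dj)\le5^{-j}$. Hence $E_x\exp(|S_I|/(13d))\le6$. Now cut $I$ as in Step 3, with $13R$ in place of $R$, and use the Markov property. ■

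It remains to prove, under (E) and under (L), that

$$E_x|S_I|\le CH[y]|I|^\gamma.\tag{11}$$

We begin with exact transitions.

Under (E) the generator has divergence form with a bounded first order term. Its transition density therefore satisfies the Gaussian estimates (Aronson [1]; Ouhabaz [20, Chapter 6])

$$p_t(x,z)+t|\partial_tp_t(x,z)|\le Ct^{-p/2}e^{-|z-x|^2/(Ct)},\qquad0<t\le2.\tag{12}$$

**Lemma 2.4** *Assume (E), and let $X_0=x$ and $0<\tau\le1$. The law of $(X_t)_{\tau\le t\le2\tau}$ has a density, of $L^2$ norm at most $C$, with respect to the law of a stationary reversible diffusion.*

**Proof:**
Let $\psi(z)=|z-x|/\sqrt\tau$. The diffusion with generator $\frac12e^{\psi}\operatorname{div}(e^{-\psi}\Sigma\nabla\,\cdot\,)$ is reversible for the probability measure $m\propto e^{-\psi}dz$. By (12), the law of $X_\tau$ is at most $Cm$.

This diffusion has the same diffusion matrix as the signal, and the two drifts differ by at most $C\tau^{-1/2}$. On an interval of length $\tau$, the Girsanov density therefore has second moment at most $C$. ■

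To prove (11) under (E), split $I$ into its first index and successive blocks of $1,2,4,\dots$ indices, the last of which may be incomplete. Measured from the start of $I$, the $j$-th block lies in $[\tau,2\tau]$, where $\tau=2^j/M\le|I|$. By Lemma 2.4, Cauchy–Schwarz and (8), this block contributes at most $C\|h\|[y]\tau^\gamma$. Here we use that the constant in (8) is the same for all reversible processes. Summing over $j$ gives (11).

Under (L) we use a Brownian scaling argument, followed by a discrete form of Lê's stochastic sewing argument [16].

**Lemma 2.5** *Assume (L). Let $(\theta_k)$ be deterministic weights with $|\sum_{k\in J}\theta_k|\le\phi(|J|)$ for all blocks $J$, where $\phi$ is nondecreasing. Then, for any initial law,*

$$\Big\|\sum_{k\in I}h(X_{t_k})\theta_k\Big\|_2\le CH\sum_{j\ge0:\ 2^j\le2M|I|}\phi(2^j/M).$$

**Proof:**
Let $0<r\le t\le1$ and $\vartheta=1+r/t$. The process $s\mapsto X_{\vartheta s}$ has the law of the solution $X'$ of the equation with coefficients $\vartheta a$ and $\sqrt\vartheta\,b$. Drive $X$ and $X'$ by the same Brownian motion. Gronwall's lemma gives $E|X'_t-X_t|^2\le C(\vartheta-1)^2t$, and hence

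$$\|P_{t+r}h-P_th\|\le CH\,r/\sqrt t .$$

We also have $\|P_{1/M}h-h\|\le CH/\sqrt M$. Thus $k\mapsto P_{t_k}h(x)$ has total variation at most $CH\sqrt{t_n}$ on $\{0,\dots,n\}$.

For a block $I$ with first index $i$, put

$$R_I=\sum_{k\in I}\big(h(X_{t_k})-h(X_{t_i})\big)\theta_k,\qquad\widetilde R_I=R_I-E(R_I\mid\mathcal F_{t_i}),$$

where $(\mathcal F_t)$ is the filtration of the signal. Summation by parts gives $|E(R_I\mid\mathcal F_{t_i})|\le CH\sqrt{|I|}\,\phi(|I|)$.

Suppose that $I$ is the union of successive blocks $J$ and $J'$. Then $\widetilde R_J$ and $\widetilde R_{J'}$ are orthogonal. Also, $R_I-R_J-R_{J'}$ is an increment of $h(X)$ multiplied by $\sum_{J'}\theta_k$. It follows that

$$\|\widetilde R_I\|_2\le\big(\|\widetilde R_J\|_2^2+\|\widetilde R_{J'}\|_2^2\big)^{1/2}+CH\sqrt{|I|}\,\phi(|I|).$$

Let $v_j$ be the maximum of $\|\widetilde R_I\|_2/\sqrt{|I|}$ over blocks with $\#I\le2^j$. Then $v_0=0$ and $v_j\le v_{j-1}+CH\phi(2^j/M)$. The lemma follows. ■

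The choice $\theta=\eta$ and $\phi(u)=[y]u^\gamma$ proves (11) under (L).

#### 2.2.3 The Euler kernel

Under (L), drive the signal and the Euler chain by the same Brownian motion from the same point, and put $D_k=X^M_k-X_{t_k}$. The usual strong error estimate gives

$$D_0=0,\qquad\|D_k-D_j\|_2\le CM^{-1/2}|t_k-t_j|^{1/2}.\tag{13}$$

By (5), the two sums $S_I$ differ by at most $CH[y]|I|^\gamma$ in $L^2$. So (11) holds for the Euler chain.

Under (E) the sensor is only measurable, and we compare laws instead of paths. The entropy estimate below is of the type obtained by Bogachev, Röckner and Shaposhnikov [2].

Fix $x$ and let $n_t$ be the density of $\mathcal N(x+ta(x),t\Sigma(x))$. Direct substitution shows that $n_t$ solves the Fokker–Planck equation with the true diffusion matrix $\Sigma(z)$ and the drift

$$\widehat a(t,z)=a(x)+\tfrac12\operatorname{div}\Sigma(z)+\tfrac12\big(\Sigma(z)-\Sigma(x)\big)\nabla\log n_t(z).$$

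Since $\Sigma$ is Lipschitz, $|\widehat a(t,z)|\le C(1+|z-x-ta(x)|^2/t)$. Therefore $\int|\widehat a|^2n_t\le C$.

We now apply the superposition principle [25, Theorem 2.5]. It states that a weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against it, is the family of marginals of a solution of the corresponding martingale problem. By Girsanov's theorem and weak uniqueness for the signal, the relative entropy of this solution with respect to the signal on $[0,1/M]$ is at most

$$\frac12\int_0^{1/M}\!\!\int|\Sigma^{-1/2}(\widehat a-a)|^2\,n_t\,dz\,dt\le\frac CM .$$

Hence $\operatorname{Ent}(K(x,\cdot)\mid P_{1/M}(x,\cdot))\le C/M$. By the chain rule, the law of the Euler chain over any block has entropy at most $C$ with respect to that of the exact chain. The entropy inequality gives

$$\lambda E_x^{\rm Euler}|S_I|\le C+\log E_x^{\rm exact}e^{\lambda|S_I|}.$$

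Take $\lambda=(H[y]|I|^\gamma)^{-1}$ and use the result for exact transitions. This proves (11) and completes the proof of Theorem 1.1. ■

The same choice of $\lambda$ in (3) gives, for every $r<\infty$,

$$\|S_I\|_r\le C_rH[y]|I|^\gamma.\tag{14}$$

Under (E) or (L), this also holds conditionally on the position at the start of $I$.

### 2.3 The Robust Version of the Filter

In this subsection the transitions are exact. Put $S^M_t[y]=\sum_{t_k<t}h(X_{t_k})^\star\eta_k$.

**Proposition 2.6** *Assume (S), (E) or (L). There are random variables $S_t[y]$, linear in $y\in\mathcal B$, and numbers $\epsilon_M\to0$ independent of $y$, such that*
$$\sup_t\|S^M_t[y]-S_t[y]\|_2\le[y]\,\epsilon_M.$$
*Under (L) one can take $\epsilon_M=CHM^{-\gamma}\log(2M)$.*

**Proof:**
We may assume that $q=1$ and $[y]=1$. For $M'\ge M$, write $S^M_t-S^{M'}_t=\int h(X_s)\mu(ds)$. The signed measure $\mu$ gives each interval a mass of absolute value at most $4M^{-\gamma}$. Together with Lemma 2.1, this gives

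$$Q_\sigma(\mu)\le C\min\big(1,\,M^{-2\gamma}(1+1/\sigma)\big).$$

The same bound holds for the restriction of $\mu$ to any interval.

Under (S), apply (7) with $u=v=h$. By (6) and dominated convergence, $\|S_t^M-S_t^{M'}\|_2\to0$ uniformly in $t$, $M'$ and $y$.

Under (E), take any sequence of quadruples $(M,M',t,y)$ with $M\to\infty$, and condition on $X_0=x$. By Lemma 2.4 and the preceding argument, the contribution of each fixed interval $[\tau,2\tau)$ tends to zero in $L^1$. By (14), the contribution of $[0,\tau_0)$ is at most $CH(\tau_0+1/M)^\gamma$. So the difference tends to zero in probability for every $x$, hence also under $\nu$. By (14) it is bounded in $L^4$, and it therefore tends to zero in $L^2$.

Under (L), first let $M\le M'\le2M$. Apply Lemma 2.5 on the mesh with $MM'$ steps, with $\phi\equiv4M^{-\gamma}$. This gives the bound $CHM^{-\gamma}\log(2M)$. Successive doublings extend it to all $M'\ge M$. ■

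**Proof of Theorem 1.2 and of Theorem 1.3(a):**
Define

$$\Lambda_t[y]=S_t[y]-\frac12\int_0^t|h(X_s)|^2ds,\qquad\pi_t[y]f=\frac{E\big(f(X_t)e^{\Lambda_t[y]}\big)}{E\big(e^{\Lambda_t[y]}\big)}.$$

Let $\Lambda^M_t[y]=\sum_{t_k<t}\log g_k(X_{t_k})$.

The process $s\mapsto h(X_s)$ is continuous in probability on $(0,1]$. Under (S) this follows from strong continuity, under (E) from Lemma 2.4, and under (L) from continuity of $h$. Consequently $\Lambda^M_t[y]\to\Lambda_t[y]$ in $L^2$, uniformly in $t$ and on balls of $\mathcal B$. By Fatou's lemma, (3) and (14) pass to the limit.

Let $\Lambda,\Lambda'$ satisfy $Ee^{2|\Lambda|},Ee^{2|\Lambda'|}\le\Gamma$, and let $|F|,|F'|\le\|f\|$. Cauchy–Schwarz and the inequality $1/Ee^\Lambda\le Ee^{-\Lambda}$ give

$$\Big|\frac{E(Fe^\Lambda)}{Ee^\Lambda}-\frac{E(F'e^{\Lambda'})}{Ee^{\Lambda'}}\Big|\le4\Gamma\big(\|F-F'\|_2+\|f\|\,\|\Lambda-\Lambda'\|_2\big).\tag{15}$$

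This proves Theorem 1.3(a).

By linearity and (14), $\|\Lambda_t[y]-\Lambda_t[y']\|_2\le CH[y-y']$. With (15) this gives property 2.

For fixed $M$, the map $y\mapsto\Lambda^M_t[y]\in L^2$ is Lipschitz for the supremum norm. Its uniform limit on a ball is uniformly continuous, which gives property 3.

For property 1, work under the reference probability for which $Y$ is a Brownian motion independent of $X$. By the Itô isometry, the sums $S^M_t[Y]$ converge to $\int_0^th(X_s)^\star dY_s$, and their exponentials are bounded in every $L^r$. Their integrals over the signal therefore converge in $L^1$ to the numerator and denominator of the Kallianpur–Striebel formula. On $\{Y\in\mathcal B\}$ they also converge to the numerator and denominator of $\pi_t[Y]f$, so the limits agree almost surely. For $y\in C^1$, the sums converge to $\int_0^th(X_s)^\star\dot y_s\,ds$. ■

**Remark 2.7:**
This version is canonical. Extend $y$ by zero to negative times. A shift of $y$ has norm at most $2[y]$. The $C^1$ paths $t\mapsto\epsilon^{-1}\int_{t-\epsilon}^ty_s\,ds$ therefore stay in a ball of $\mathcal B$, and they converge uniformly to $y$. By property 3, $\pi_t[y]$ is the limit of the classical filters computed from these smoothed data.

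## 3 Interacting Particle System Model

### 3.1 Quenched Error Bounds

We now prove (4). The starting point is the martingale decomposition of [6]. There the weights are bounded pointwise. We have only moment bounds, so we stop the system when its normalizing constant becomes large, and then show by chaining that this is unlikely.

Fix $y$ and $M$. Write $\pi_n=\pi^M_{t_n}[y]$, $\pi^N_n=\pi^{M,N}_{t_n}$ and $X_n=X^M_n$. Let $\phi_n$ be the conditional law of a particle of generation $n$ given the earlier generations, with $\phi_0=\nu$. Put

$$Z_n=\prod_{k<n}\frac{g_k(X_k)}{\pi_k(g_k)},\qquad U_n=\prod_{k<n}\frac{\pi^N_k(g_k)}{\pi_k(g_k)},\qquad f_{n/k}(x)=E\Big(f(X_n)\frac{Z_n}{Z_k}\,\Big|\,X_k=x\Big).$$

Let $g_{n/k}$ be the function $f_{n/k}$ for $f=1$, and set $g_{n/k}=1$ for $k\ge n$.

The identity $U_k\pi^N_k(f_{n/k})=U_{k+1}\phi_{k+1}(f_{n/k+1})$ gives

$$U_n\pi^N_nf-\pi_nf=\sum_{k=0}^nU_k(\pi^N_k-\phi_k)(f_{n/k}).\tag{16}$$

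The variable $U_k$ is determined by the generations before $k$. Taking expectations, we get $E_y(U_k\phi_k(F))=\pi_k(F)$ for every bounded $F$.

By Theorem 1.1 and (14), for $r\le16$,

$$\|Z_n\|_r+\|Z_n^{-1}\|_r\le C(y),\qquad\|Z_n-Z_{n'}\|_r\le C(y)|t_n-t_{n'}|^\gamma.$$

Moreover $\pi_k(F^4)=E(Z_kF(X_k)^4)\le\|Z_k\|_2\|F(X_k)\|_8^4$. Conditional Jensen's inequality now yields

$$\pi_k(f_{n/k}^4)\le C(y)\|f\|^4,\qquad\pi_k\big((g_{n/k}-g_{n'/k})^4\big)\le C(y)|t_n-t_{n'}|^{4\gamma}.\tag{17}$$

Let $\tau=\min\{k\le M:U_k>2\}$, with $\min\emptyset=\infty$. For deterministic functions $F=(F_0,\dots,F_M)$, put

$$\mathcal M(F)=\sum_{k=0}^M1_{\{k<\tau\}}U_k(\pi^N_k-\phi_k)(F_k).$$

This is a sum of $N(M+1)$ martingale differences, one for each particle of each generation. We apply the Burkholder and Cauchy–Schwarz inequalities, and use $1_{\{k<\tau\}}U_k^4\le8U_k$. The result is

$$E_y\mathcal M(F)^4\le\frac{CM}{N^2}\sum_{k=0}^ME_y\big(U_k\phi_k(F_k^4)\big)\le C\frac{M^2}{N^2}\max_k\pi_k(F_k^4).\tag{18}$$

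Let $\mathcal M_n=\mathcal M((g_{n/k})_k)$, so that $\mathcal M_0=0$. By (17) and (18),

$$E_y(\mathcal M_n-\mathcal M_{n'})^4\le C(y)\frac{M^2}{N^2}|t_n-t_{n'}|^{4\gamma}.$$

Since $4\gamma>1$, Kolmogorov's chaining argument gives $E_y\max_n\mathcal M_n^4\le C(y)M^2/N^2$. On $\{\tau\le M\}$, formula (16) shows that $\mathcal M_\tau=U_\tau-1>1$. Hence

$$P_y(\tau\le M)\le C(y)M^2/N^2 .$$

On $\{\tau>M\}$, write

$$\pi^N_nf-\pi_nf=(U_n\pi^N_nf-\pi_nf)-(U_n-1)\,\pi^N_nf.$$

On this event both expressions in parentheses equal variables of the form $\mathcal M(F)$. By (17) and (18), we conclude that

$$E_y|\pi_n^Nf-\pi_nf|^4\le C(y)\|f\|^4M^2/N^2.$$

This implies (4). ■

### 3.2 Order of Convergence

**Proof of Theorem 1.3(b):**
For exact transitions, combine Proposition 2.6 with (15). At mesh times, the Riemann sum of $|h(X)|^2$ has an error of at most $CH^2M^{-1/2}$ in $L^2$.

For the Euler kernel, use the coupling (13). By (15), it remains to bound the $L^2$ norm of

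$$\Delta=\sum_{k<n}\big(h(X_{t_k}+D_k)-h(X_{t_k})\big)^\star\eta_k .$$

Below, $(\mathcal F_t)$ is the filtration generated by $X_0$ and $W$.

*The elliptic case.* Let $k_j=2^j\lfloor k2^{-j}\rfloor$. Since $D_0=0$,

$$h(X_{t_k}+D_k)-h(X_{t_k})=\sum_{j:\ 2^j<M}\big(h(X_{t_k}+D_{k_j})-h(X_{t_k}+D_{k_{j+1}})\big).$$

Fix $j$. The values $k_j=u$ and $k_{j+1}=u'$ are constant on each of at most $2M2^{-j}$ blocks of at most $2^j$ indices. Given $\mathcal F_{t_u}$, the function $x\mapsto h(x+D_u)-h(x+D_{u'})$ is a fixed sensor, of supremum norm at most $H|D_u-D_{u'}|$.

Apply (14) under (E) to this sensor, and then use (13). We obtain

$$\|\Delta\|_2\le CH[y]\sum_jM2^{-j}\,M^{-1/2}(2^j/M)^{1/2+\gamma}\le CH[y]M^{-\gamma}.$$

*The degenerate case.* Use blocks of duration $\sigma=\lceil M^{2/5}\rceil/M$. On the block starting at $u$, replace $D_k$ by $D_u$, and replace $X_{t_k}$ by $X_{t_u}+b(X_{t_u})(W_{t_k}-W_{t_u})$. Each replacement has $L^2$ error at most $C\sigma$. By (5), $\Delta$ changes by at most $CH[y]\sigma\sqrt M$.

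Given $\mathcal F_{t_u}$, the new sum over this block is of the form $S_I$, with the Brownian motion $W-W_{t_u}$ as signal and a sensor bounded by $H|D_u|$. Brownian motion satisfies (E), so (14) applies. Summing over the blocks and using $\gamma>1/3$ gives

$$\|\Delta\|_2\le CH[y]\big(\sigma\sqrt M+M^{-1/2}\sigma^{\gamma-1}\big)\le CH[y]M^{-1/10}.$$
■

For part (c) we use the Wiener chaos expansion to separate the data from the model, an idea exploited by Lototsky, Mikulevicius and Rozovskii [18]. The additional point is that all the models of the class share one summable majorant.

**Proof of Theorem 1.3(c):**
Let $H$ be an upper bound for $\|h\|$. Fix $M$ and a mesh time $t$, and write $\rho^M_tf=E(f(X_t)e^{\Lambda^M_t[y]})$. We compare the meshes with $M$ and $2M$ steps.

Put $T=P_{1/(2M)}$. Consider a point $0<s_1<\dots<s_n<t$ of the simplex, and let $\tau_0,\dots,\tau_n$ be the gaps between $0,s_1,\dots,s_n,t$. Round each $s_l$ down to the coarse mesh, and let $j_0,\dots,j_n$ be the resulting gaps in units of $1/(2M)$. Define $j'_0,\dots,j'_n$ in the same way for the fine mesh.

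Expanding the stochastic exponential gives

$$\rho^M_tf=\sum_{n\ge0}\ \sum_{i\in\{1,\dots,q\}^n}\int\nu\big(T^{j_0}h_{i_1}T^{j_1}\cdots h_{i_n}T^{j_n}f\big)\,dy^{i_1}_{s_1}\cdots dy^{i_n}_{s_n}.$$

The formula for $\rho_t^{2M}f$ is the same with $j'$ in place of $j$. The integrands are constant on products of cells, so these iterated Itô integrals are polynomials in the increments of $y$. The expansion is the generating series of the Hermite polynomials, and it holds for every $y$.

As in Step 1, write $T^j=\sum_{u=0}^{2M}1_{\{j\le u\}}A_u$. We have $\|A_u\|\le w_u$, where $w_u=C/(u+1)$ for $u<2M$ and $w_{2M}=1$. Under (S) this holds on $L^2(m)$, by Lemma 2.2. Under (E) it holds in the supremum norm, by (12). Consequently

$$|\rho^M_tf-\rho^{2M}_tf|\le\kappa\|f\|\,\Xi_{M,t},\qquad\Xi_{M,t}=\sum_{n\ge1}H^n\sum_i\sum_{u_0,\dots,u_n}w_{u_0}\cdots w_{u_n}|\mathcal I_{n,i,u}|,$$

where $\mathcal I_{n,i,u}$ is the iterated integral of

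$$\prod_l1_{\{j_l\le u_l\}}-\prod_l1_{\{j'_l\le u_l\}}.$$

The variable $\Xi_{M,t}$ is the same for all the models of the class.

Under Wiener measure, $\|\mathcal I_{n,i,u}\|_2^2$ is the volume of the set on which this integrand is not zero. We bound that volume in two ways.

- On this set, some $\tau_l$ lies within $1/M$ of $u_l/(2M)$. The volume is therefore at most $2(n+1)/(M(n-1)!)$.
- On this set, $\tau_l\le\sigma_l:=(u_l+2)/(2M)$ for every $l$. The volume is therefore at most $\prod_l\sigma_l^{1/2}\int\prod_l\tau_l^{-1/2}\,ds\le C^n\prod_l\sigma_l^{1/2}$, by Dirichlet's integral.

Choose $\epsilon>0$ with $(1-\epsilon)/2>\gamma$. Take the geometric mean of the two bounds with weights $1-\epsilon$ and $\epsilon$. We also have $\sum_uw_u((u+2)/(2M))^{\epsilon/4}\le C$, and hypercontractivity gives $\|\mathcal I_{n,i,u}\|_r\le r^{n/2}\|\mathcal I_{n,i,u}\|_2$ for $r\ge2$. Hence

$$\|\Xi_{M,t}\|_r\le M^{-(1-\epsilon)/2}\sum_{n\ge1}\frac{(CH\sqrt r)^n}{((n-1)!)^{(1-\epsilon)/2}}.$$

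The series converges. For large $r$ we therefore have $\sum_M\sum_tE(M^\gamma\Xi_{M,t})^r<\infty$, so $\sup_{M,t}M^\gamma\Xi_{M,t}$ is almost surely finite.

Take $y\in\mathcal B$ in this event and sum the differences over the meshes $M,2M,4M,\dots$. By Section 2.3 the limit is $E(f(X_t)e^{\Lambda_t[y]})$. Since $\rho^M_t1\ge1/C(y)$, normalization gives the result. ■

### 3.3 Lower Bounds and Counterexamples

**Proof of Theorem 1.4(a):**
Let $X_t=(t,\ell)$, where the label $\ell\in\{0,1\}$ is a fair coin that does not change in time. The test function is the label.

Choose $j$ with $\mathsf v/4\le\sum_{k<j}|\eta_k|\le\mathsf v/2$. Take any sensor with $\|h\|\le1$, $h(\cdot,0)=0$ and

$$h(t_k,1)=-\operatorname{sgn}\eta_k\quad(k<j),\qquad h(t_k,1)=\operatorname{sgn}\eta_k\quad(k\ge j).$$

The final weight of label $1$ is at least $e^{-1/2}$, so $\pi_1^M[y]f\ge1/3$.

Let $z_k$ be the proportion of particles with label $1$ in generation $k$, and let $U'_k=\prod_{i<k}\pi^N_i(g_i)$. For $k\le j$ we have $U'_k\le1$. The sequence $U'_k(1-z_k)$ is a martingale with mean $1/2$, and its variance at time $j$ is at most $(M+1)/(4N)$. By Chebyshev's inequality, $P_y(U'_j<1/4)\le1/4$.

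Also $E_y(U_j'z_j)\le e^{-\mathsf v/4}/2$. Markov's inequality gives

$$P_y(z_j>0,\ U_j'\ge1/4)\le2Ne^{-\mathsf v/4}\le1/4 .$$

Label $1$ is therefore extinct at time $j$ with probability at least $1/2$. On that event $\pi_1^{M,N}f=0$. ■

**Remark 3.1:**
The sector condition cannot be dropped from (S) in Theorem 1.1. Take the stationary rotation $X_t=X_0+t$ modulo $1$, and let $h=\operatorname{sgn}\eta_k$ on $[t_k,t_{k+1})$. For the full block, the event $\{X_0<1/M\}$ gives $Ee^{S_I}\ge e^{\mathsf v}/M$.

**Proof of Theorem 1.4(b):**
The signal has covariance $c(t)=e^{-\lambda t}$, where $\lambda>0$ is arbitrary. By symmetry, $ES_I^2\le2Ee^{S_I}$.

Extend $y$ by constants outside $[0,1]$, and put $\psi(\sigma)=\|y_{\cdot+\sigma}-y\|_{L^2(\mathbb R)}$. Let $M\to\infty$ in (7). Fatou's lemma shows that

$$\sup_{\lambda>0}\int_0^\infty\lambda^2e^{-\lambda\sigma}\psi(\sigma)^2\,d\sigma<\infty .$$

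Taking $\lambda=1/s$ gives $\int_0^s\psi^2=O(s^2)$. Since $\psi$ is subadditive, $\psi(s)^2\le\frac4s\int_0^s\psi^2=O(s)$. ■

**Proof of Theorem 1.4(c):**
Let the signal be $(\theta_t,\ell)$, where $\theta$ is a stationary Brownian motion on $\mathbb R/2\pi\mathbb Z$ and $\ell\in\{0,1\}$ is an independent fair coin. Take

$$f(\theta,\ell)=\ell,\qquad h(\theta,\ell)=\ell\sum_{j\ge1}j^{-2}\cos(3^j\theta).$$

Put $\omega_j=9^j/2$ and $y^j_t=j^3\omega_j^{-1/2}\sin(\omega_jt)$. These paths tend to zero in the $\alpha$-Hölder norm for every $\alpha<1/2$.

Given $\ell=1$, the variable $S=\int_0^1h(X_s)\,dy^j_s$ is symmetric, because adding $\pi$ to $\theta$ changes the sign of $h$. The Fourier modes are uncorrelated. Keeping only the $j$-th one, we get

$$E(S^2\mid\ell=1)\ge\frac{j^2\omega_j}2\int_0^1\!\!\int_0^1e^{-\omega_j|t-s|}\cos(\omega_js)\cos(\omega_jt)\,ds\,dt\sim\frac{j^2}4.$$

Hence $E(e^S\mid\ell=1)\to\infty$, and $\pi_1[y^j]f\to1$. On the other hand, $\pi_1[0]f\le1/2$.

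It remains to show that any version continuous in the $\alpha$-Hölder norm equals $\pi_1[y]f$ at every $C^1$ path $y$. Choose $\gamma>\alpha$, and choose $R$ so that $\{[w]\le R\}$ has positive Wiener measure.

This ball is compact for the supremum norm. For each $\epsilon>0$ it therefore contains a set of diameter at most $\epsilon$ and of positive measure. Let $w,w'$ be independent Brownian paths. Then $(w-w')/\sqrt2$ is also Brownian, so the set $\{[w]\le2R,\ \|w\|\le\epsilon\}$ has positive measure. By the Cameron–Martin theorem, so does its translate by $y$.

We can thus find paths at which the two versions agree, which stay in a fixed ball of $\mathcal B$ and converge uniformly to $y$. By interpolation they also converge in the $\alpha$-Hölder norm. Property 3 of Theorem 1.2 then shows that the two versions agree at $y$. ■

## Concluding Remarks

The exponential factor in (1) is real when the signal can keep accurate time and the sensor can follow the signs of the observation increments. The sector condition and ellipticity both exclude this behaviour. The quadratic variation norm of the data then controls the likelihood, the filter and the sampling error for all bounded measurable sensors at once.

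Several questions are left open. The necessary condition in Theorem 1.4(b) is weaker than $[y]<\infty$, so we have not characterized the admissible paths exactly. Our constant $C(Y)$ is almost surely finite, but we do not claim that it is integrable. For the Euler kernel we have bounded the discretization error only for Lipschitz sensors, and we have not tried to optimize the exponent $1/10$. Unbounded sensors and correlated noise are not treated.
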